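# The Query Complexity of Testing Variable Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning in high dimension is much easier when the objective is a sum of functions on disjoint groups of variables. We study how many evaluations are needed to test for this structure. For $n$ variables and distance $\varepsilon$, Bogdanov and Wang gave a non-adaptive tester with one-sided error and $O(n^3/\varepsilon)$ queries, and a lower bound of $\Omega(n)$. We close this gap up to logarithmic factors. In the model of their tester, the complexity is $\tilde\Theta(n^2/\varepsilon)$. For unrestricted testers, it is $\tilde\Theta(n+1/\varepsilon)$. We also show that non-adaptive testers with two-sided error form a third regime, between $\tilde\Omega(n^{4/3})$ and $\tilde O(n^{7/4})$ queries for small constant $\varepsilon$. Our algorithms work over every finite alphabet and every abelian group, and our lower bounds hold for Boolean functions.

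## 1 Introduction

A basic way to solve a large problem is to break it into independent parts. Our running example is a control task with many action variables. If the value of an action is a sum of terms on disjoint groups of these variables, then each group can be optimized separately. The same structure is used in Bayesian optimization (Kandasamy et al., 2015) and in evolutionary search (Sun et al., 2018).

The groups are usually unknown, and they may not exist. A learner that can only evaluate the objective must first decide whether it decomposes. Bogdanov and Wang (2020) formalized this as a testing problem: distinguish the functions that split into $k$ parts from those that differ from every such function on an $\varepsilon$ fraction of inputs.

Two features of a tester matter in applications. A *non-adaptive* tester chooses all its evaluations in advance, so they can run in one batch. A tester with *one-sided error* never rejects a function that decomposes. We show that each requirement has a polynomial cost.

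Intuitively, it is cheap to observe that some variables interact, but expensive to locate the interaction. An adaptive tester locates it by binary search, and can reuse one informative input to locate many others. A batch of queries has to prepare for all locations at once.

**Related work.** For functions with values in $\mathbb Z_q$, Bogdanov and Wang (2020) gave a non-adaptive one-sided tester with $O(kn^3/\varepsilon)$ queries. They also proved that $\Omega(n)$ queries are necessary for $k=2$, even with two-sided error. To our knowledge, these were the best bounds for the problem. We use their four-point measure of dependence and its subadditivity.

When the partition is given, the problem is direct sum testing (Dinur and Golubev, 2019; Westover et al., 2024). Binary search has been used to find interacting variables in optimization (Streeter, 2004; Sun et al., 2018) and relevant variables in junta testing (Blais, 2009). Applied directly here, it pays about $k/\varepsilon$ queries for each of $n$ interactions. A polynomial cost of non-adaptivity is known for juntas (Chen, Servedio, Tan, Waingarten and Xie, 2017).

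In the quantum setting, swap tests detect product structure (Harrow and Montanaro, 2013) and give linear constraints on a hidden cut (Bouland et al., 2025). Our first tester obtains such constraints from classical evaluations.

**Contributions.** For every fixed $k\ge2$, we obtain the following.

- Non-adaptive testing with one-sided error takes $\tilde\Theta(n^2/\varepsilon)$ queries (Theorems 3.2 and 3.4).
- Non-adaptive testing with two-sided error takes between $\tilde\Omega(n^{4/3})$ and $\tilde O(n^{7/4})$ queries for constant $\varepsilon\le1/12$ (Theorems 4.2 and 4.4).
- Adaptive testing takes $\tilde\Theta(n+1/\varepsilon)$ queries with either kind of error (Theorems 5.2 and 5.3).

**Outline.** Section 2 fixes the definitions. Sections 3, 4 and 5 treat the three regimes, each with an algorithm followed by counterexamples. Section 6 discusses what remains open. Appendix A contains the proofs.

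## 2 Preliminaries

Let $\Sigma$ be a finite alphabet, $G$ an abelian group, and $F:\Sigma^n\to G$. We write $[n]=\{1,\dots,n\}$. For $S\subseteq[n]$, $\bar S$ is its complement and $x_S$ is the restriction of $x$ to $S$. A *cut* is a set $S$ other than $\emptyset$ and $[n]$. Random inputs are uniform.

**Definition 2.1.** The function $F$ *splits along* a partition $S_1,\dots,S_k$ of $[n]$ into nonempty sets if $F(x)=\sum_l F_l(x_{S_l})$ for some functions $F_l$. It is *$k$-partitionable* if such a partition exists. It is *$\varepsilon$-far* if it differs from every $k$-partitionable function on at least an $\varepsilon$ fraction of inputs.

A *tester* queries values of $F$. It accepts $k$-partitionable functions and rejects $\varepsilon$-far functions, each with probability at least $2/3$. It is *one-sided* if it accepts $k$-partitionable functions with probability $1$. It is *non-adaptive* if its queries depend only on its random coins.

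Given a pair $x,x'\in\Sigma^n$, let $x^S$ be the input that agrees with $x'$ on $S$ and with $x$ elsewhere.

**Definition 2.2.** For disjoint sets $S,T$ and independent $x,x'$, the *dependence* is
$$D(S,T)=\Pr\big[F(x)-F(x^S)-F(x^T)+F(x^{S\cup T})\ne0\big].$$
We write $D(S)=D(S,\bar S)$, and identify $i$ with $\{i\}$.

Telescoping gives $D(S\cup S',T)\le D(S,T)+D(S',T)$ for disjoint $S,S',T$. Throughout, we set
$$\delta=\varepsilon/k,\qquad \lambda=\lceil\log_2(8n)\rceil .$$

**Lemma 2.3.** *Let $F$ be $\varepsilon$-far, and partition $[n]$ into at least $k$ blocks. Every family $J$ of at least $k-1$ blocks satisfies $\sum_{B\in J}D(B)\ge\delta|J|$. In particular, at most $k-2$ blocks have $D(B)<\delta$.*

All lower bounds are stated for $\Sigma=\{0,1\}$, $G=\mathbb Z_2$, $k=2$ and sufficiently large $n$. They extend to every $k$, with $n-k+2$ in place of $n$, by adding $k-2$ irrelevant variables. Indeed, every $k$-partition then separates the original variables, and the added variables can be fixed without increasing the distance.

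## 3 Limitation on Non-Adaptive Testers with One-Sided Error

### 3.1 The Algorithm

Our tester follows a closed walk and attributes each change of $F$ to the variable that was just updated.

**Definition 3.1.** A *loop* is the following walk of $3n$ steps.

1. Start at a random $z_0$. In each of $n$ steps, choose a uniform coordinate and resample it. Call the endpoint $z_n$.
2. Draw an independent $w$, and move to it by updating coordinates $1,\dots,n$ in order.
3. Return to $z_0$ by updating coordinates $n,\dots,1$ in order.

For $S\subseteq[n]$, let $y(S)$ be the sum of the increments of $F$ over the steps that update a coordinate of $S$.

If $F=F_1(x_S)+F_2(x_{\bar S})$, then $y(S)$ is the total change of $F_1$ around the loop, which is zero. One loop therefore tests every cut with $3n$ queries.

> **Algorithm 1.** Query $\lceil5(n+3)/\delta\rceil$ independent loops. Accept if and only if some $k$-partition has $y(S)=0$ for each of its parts $S$ in every loop.

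**Theorem 3.2.** *For every $F$ and every cut $S$, a loop satisfies $\Pr[y(S)\ne0]\ge D(S)/5$. Consequently, Algorithm 1 is a non-adaptive one-sided tester with $O(kn^2/\varepsilon)$ queries.*

The proof applies a character of $G$ to $y(S)$. The random walk then becomes a power of an average of projections, whose spectral gap is controlled by $D(S)$.

### 3.2 Counterexamples

**Definition 3.3.** Partition $[n]$ into nonempty sets $C,A,R$, and choose $j\in R$ and $b\in\{0,1\}^C$. The associated *double star* is
$$F(x)=\mathbf 1[x_C=b]\sum_{i\in R}x_i+x_j\sum_{i\in A}x_i \pmod 2 .$$

**Theorem 3.4.** *For $2^{-n/4}\le\varepsilon\le1/16$, every non-adaptive one-sided tester makes*
$$\Omega\left(\frac{n^2}{\varepsilon\log(1/\varepsilon)\log(n/\varepsilon)}\right)$$
*queries.*

We summarize the argument. On a small query set, a random half $A$ of the variables predicts the gate $\mathbf 1[x_C=b]$ with few errors. By linear algebra, there is then usually a set $Z\subseteq R$ containing $j$ whose parity vanishes at every error. We detach $Z$ from the gate and attach it to the predictor instead. This changes no answer, and the new function splits.

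**Interpretation of Theorem 3.4.** A one-sided tester can reject only when its answers rule out every decomposition. The theorem says that a single batch needs nearly $n^2/\varepsilon$ evaluations to contain such a certificate, even if the algorithm has unlimited computation.

## 4 Limitation on Non-Adaptive Testers with Two-Sided Error

### 4.1 The Algorithm

A two-sided tester may infer an interaction statistically, without a certificate. We use this to merge the variables into few blocks, after which fewer loops suffice. Set
$$s=\lceil n^{1/4}\rceil,\qquad\kappa=2s/\delta,\qquad\theta=1/(8\kappa).$$

**Definition 4.1.** A *probe* of variable $i$ draws $x,x'$ and a uniformly random map $\phi:G\to\{-1,1\}$, sampled as needed. It draws $W\subseteq[n]\setminus\{i\}$ by including each variable independently with probability $1/(4\kappa)$. It also draws a uniform subset $T_0$ of $[n]\setminus(W\cup\{i\})$. For $T\subseteq W$, put
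$$h_W(T)=\phi\big(F(x^{T_0\cup T\cup\{i\}})-F(x^{T_0\cup T})\big).$$
The probe uses $O(\kappa^2\log(n\kappa))$ uniform sets $T$ to estimate all the coefficients
$$\hat h_W(j)=\mathbb E_T\big[h_W(T)(-1)^{\mathbf 1[j\in T]}\big],\qquad j\in W.$$
It *reports* each $j$ whose estimate has absolute value at least $\theta/2$.

> **Algorithm 2.** Start with the empty graph on $[n]$.
>
> 1. Perform $\lambda$ independent rounds of the following two operations.
>    - Draw $\lceil2\lambda n^2/s\rceil$ uniform pairs of distinct variables. Run the four-point experiment of Definition 2.2 on each, and add the edge if the result is nonzero.
>    - Run $\lceil512\kappa\lambda/\delta\rceil$ probes of each variable $i$, and join $i$ to every reported variable.
> 2. Query $\lceil5(n/s+k+4)/\delta\rceil$ independent loops.
> 3. Accept if and only if some $k$-partition into unions of connected components has $y(S)=0$ for each part $S$ in every loop.

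**Theorem 4.2.** *Algorithm 2 is a non-adaptive tester with $\tilde O\big(n^{7/4}(k/\varepsilon)^4\big)$ queries.*

If a small component has many interactions with the outside, a random pair finds one. If it has few, a probe finds one. This leaves about $n/s$ components.

### 4.2 Counterexamples

For $K\subseteq[n]$, a *random threshold on $K$* is a function $\mathbf 1[\sum_{l\in K}w_l(-1)^{x_l}>0]$ with independent standard Gaussian weights.

**Definition 4.3.** Partition $[n]$ at random into two *hubs* $K_0,K_1$ of size $\lfloor n/3\rfloor$ and a set $R$ of *leaves*. Let $c=\min K_0$, and choose $j\in R$ uniformly. For $\sigma\in\{0,1\}$, let $H_\sigma$ be a uniformly random Boolean function of $x_{K_\sigma}$. For each leaf $i$, let $h_i^\sigma$ be a random threshold on $K_\sigma$. Draw uniform bits $\sigma_i$ for the leaves $i\ne j$. All draws are independent given the partition. Put
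$$F=H_0+H_1+x_jx_c+\sum_{i\in R}x_i\,h_i^{\sigma_i}\pmod2 .$$
The *positive* distribution takes $\sigma_j=0$, and the *negative* distribution takes $\sigma_j=1$.

In the positive case, every leaf interacts with one hub, so $F$ splits. In the negative case, leaf $j$ connects the hubs.

**Theorem 4.4.** *For $\varepsilon\le1/12$, every non-adaptive tester makes $\Omega\big((n/\log n)^{4/3}\big)$ queries.*

Moving a leaf to the other hub adds a vector to the list of answers. We couple the thresholds so that these vectors have low rank modulo the randomness of the hubs. Moving $j$ then usually has the same effect as moving some of the other leaves, whose sides are random.

**Interpretation of Theorem 4.4.** Together with Theorems 3.4 and 4.2, it shows that giving up certificates saves a polynomial factor, but that a single batch still cannot have near-linear size.

## 5 Positive Result for Adaptive Testers

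### 5.1 The Algorithm

The adaptive tester maintains blocks of variables that no decomposition can separate. Finding a pair of inputs that exposes a dependence may cost $1/\varepsilon$ queries. The aim is to avoid paying this for every block.

For a pair $\omega=(x,x')$, define $e(\omega)=F(x)+F(x')$. Let $\omega^B=(x^B,x^{\bar B})$ be the pair obtained by swapping the block $B$. Then
$$D(B)=\Pr[e(\omega)\ne e(\omega^B)] .$$
We call $\omega$ a *witness* for $B$ when these values differ. Thus dependence of $F$ is ordinary influence for $e$, and a value of $e$ costs two queries.

**Definition 5.1.** A *trial* on an ordered family $J$ of blocks draws a uniform pair $\omega$ and a uniform $p\in\{2^{-1},\dots,2^{-\lambda}\}$. It then repeats the following *attempt*.

1. Draw $T\subseteq J$ by including each block independently with probability $p$.
2. Consider the path from $\omega$ that swaps the blocks of $T$ in order, and evaluate $e$ at its two ends.
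3. If the values differ, find by binary search a step where $e$ changes. Record its block and its witness.

The trial stops after $256\lambda^2$ consecutive attempts that record no new block. The family $J$ stays fixed during the trial.

> **Algorithm 3.** Start with $n$ singleton blocks, and perform $\lambda$ phases.
>
> 1. Let $J$ contain all blocks. Run $\lceil32\lambda^2/\delta\rceil$ trials on $J$, removing the recorded blocks from $J$ after each trial.
> 2. For each recorded block $B$ with witness $(x,x')$, put $d(T)=F(x^{B\cup T})-F(x^T)$. Then $d(\emptyset)\ne d(\bar B)$. By binary search over prefixes of the other blocks, find a prefix $T$ and the next block $B'$ such that $d(T)\ne d(T\cup B')$.
> 3. Merge all these pairs $B,B'$. Reject if fewer than $k$ blocks remain.
>
> Accept if no phase rejects.

**Theorem 5.2.** *Algorithm 3 is a one-sided tester with $O\big(n\log^3n+(k/\varepsilon)\log^6n\big)$ queries.*

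The main step shows that a trial records, in expectation, a number of blocks nearly proportional to their total dependence. If witnesses are rare, then the same pair must serve many blocks, and a trial at the right density collects them.

### 5.2 Counterexamples

**Theorem 5.3.** *For $2^{-n/4}\le\varepsilon\le1/16$, every tester makes $\Omega(n+1/\varepsilon)$ queries.*

The term $n$ is the bound of Bogdanov and Wang (2020), and the term $1/\varepsilon$ is standard. We include a short proof for completeness.

## 6 Discussion

**Summary.** For a fixed number of parts, testing variable partitions takes $\tilde\Theta(n+1/\varepsilon)$ queries. Requiring both a single batch and one-sided error raises this to $\tilde\Theta(n^2/\varepsilon)$. Requiring only a single batch gives a complexity polynomially separated from both.

**Limitations.** We do not determine the exponent for non-adaptive two-sided testing, which lies in $[4/3,7/4]$. We have not optimized logarithmic factors or the dependence on $k$.

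The results concern queries. Algorithm 3 runs in polynomial time given the group operations. So does Algorithm 1 for $G=\mathbb Z_2$ and $k=2$, by Gaussian elimination. In general, the final decisions of Algorithms 1 and 2 use exhaustive search. All three algorithms assume exact evaluations.

**Conclusion.** A learner that chooses its evaluations sequentially can test for independent sub-problems at near-linear cost. No design of a single batch achieves this.

## A Proofs of the Main Theorems

### A.1 Common lemmas

**Proof of Lemma 2.3.** Take any $k-1$ blocks $S_1,\dots,S_{k-1}$, and let $S_k$ be the nonempty remainder. For independent $x,x',w$, telescope $F(x)-F(x')$ by changing $S_1,\dots,S_k$ in order.

The $l$th term has the form $F(x_{S_l},u)-F(x'_{S_l},u)$, where $u$ is uniform and independent of $x_{S_l},x'_{S_l}$. For $l<k$, replace $u$ by $w_{\bar S_l}$. This changes the term with probability $D(S_l)$. For fixed $x',w$, the $l$th term now depends only on $x_{S_l}$, and this also holds for $l=k$.

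Some choice of $x',w$ therefore gives a $k$-partitionable function within distance $\sum_{l<k}D(S_l)$ of $F$. This sum must be at least $\varepsilon$. Averaging over the $(k-1)$-subsets of $J$ proves the lemma. ∎

**Lemma A.1.** *Let $F$ be a multilinear polynomial of degree $d$ over $\mathbb Z_2$. If every cut separates the variables of some monomial, then $F$ is $2^{-d-2}$-far from $2$-partitionable.*

**Proof.** Fix a cut $S$. If the expression defining $D(S)$ vanished identically, setting $x'=0$ would write $F$ without a crossing monomial. So it is a nonzero function of degree at most $d$ in $(x,x')$. The minimum distance of the Reed–Muller code gives $D(S)\ge2^{-d}$. Each of the four points is uniform, so $D(S)$ is at most four times the distance to any function that splits along $S,\bar S$. ∎

For $Q\subseteq\{0,1\}^n$ and $i\notin A$, the *predictor of $x_i$ from $x_A$* returns the majority value of coordinate $i$ among the points of $Q$ that agree with $x$ on $A$. It returns $0$ on ties and on unseen values of $x_A$.

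**Lemma A.2.** *Let $|Q|\le q$. For a uniform set $A$ of size $a\ge1$ and a uniform $i\notin A$, the predictor errs on at most $q\log_2q/(2a)$ points of $Q$ in expectation.*

**Proof.** Let $X$ be uniform on $Q$, and reveal its coordinates in random order. The expected conditional entropies of the successive coordinates are nonincreasing and sum to $\log_2|Q|$. Hence $\mathbb E\,H(X_i\mid X_A)\le(\log_2q)/a$. The binary entropy of $p$ is at least $2\min(p,1-p)$, so the error probability is at most half the conditional entropy. ∎

### A.2 Proof of Theorem 3.2

Fix a cut $S$ and a character $\chi$ of $G$, and put $f=\chi\circ F$, so that $|f|=1$. On $L^2(\Sigma^n)$, let $E_T$ be the orthogonal projection that averages over the coordinates in $T$. Viewing $f$ as a unitary multiplication operator, define
$$\mathcal M=\frac1n\Big(\sum_{i\in S}\bar fE_if+\sum_{i\notin S}E_i\Big).$$
This is an average of orthogonal projections. It performs one resampling step, weighted by $\chi$ of the increment of $F$ when the coordinate lies in $S$.

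Let $a(z,w)$ be the sum of the increments at coordinates of $S$ when moving from $z$ to $w$ in the order $1,\dots,n$. The last two portions of the loop contribute $a(z_n,w)-a(z_0,w)$ to $y(S)$. With $\psi_w(z)=\chi(a(z,w))$, we obtain
$$\mathbb E\,\chi(y(S))=\mathbb E_w\langle\psi_w,\mathcal M^n\psi_w\rangle\le\|\mathcal M\|^n .$$

The projections $E_i$ commute, so $\sum_{i\in T}(I-E_i)\succeq I-E_T$. With $\Pi_1=\bar fE_Sf$ and $\Pi_2=E_{\bar S}$, this gives
$$n(I-\mathcal M)\succeq2I-\Pi_1-\Pi_2 .$$
Two orthogonal projections satisfy $\|\Pi_1+\Pi_2\|\le1+\tau$, where $\tau$ is the largest absolute inner product of unit vectors in their ranges. Here
$$\tau=\max_{\|u\|_2=\|v\|_2=1}\big|\mathbb E[f(x)u(x_S)v(x_{\bar S})]\big| .$$
This is the top singular value of $f$, viewed as a kernel in $(x_S,x_{\bar S})$. The sum of the fourth powers of all its singular values is
$$\beta_\chi=\mathbb E\,\chi\big(F(x)-F(x^S)-F(x^{\bar S})+F(x')\big)\in[0,1].$$
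Thus $\tau\le\beta_\chi^{1/4}\le1-(1-\beta_\chi)/4$, and
$$\mathbb E\,\chi(y(S))\le\Big(1-\frac{1-\tau}{n}\Big)^n\le e^{-(1-\beta_\chi)/4}\le1-\frac{1-\beta_\chi}{5}.$$

Average over the Haar probability measure on the characters of the discrete group $G$. Since $\mathbb E_\chi\chi(g)=\mathbf 1[g=0]$, we get $\Pr[y(S)=0]\le1-D(S)/5$.

Algorithm 1 always accepts a $k$-partitionable function. If $F$ is $\varepsilon$-far, every $k$-partition has a part with $D(S)\ge\delta$, by Lemma 2.3. The probability that any such cut survives all loops is at most $2^ne^{-(n+3)}<1/3$. ∎

### A.3 Proof of Theorem 3.4

Let $t=\lfloor\log_2(1/\varepsilon)\rfloor-3$, so that $1\le t\le n/4$. Draw a uniform double star with $|C|=t$ and $|A|=a=\lfloor n/2\rfloor$. Then $|R|\ge n/4$.

The function $F$ has degree $t+1$. Its monomials include $x_i\prod_{l\in C}x_l$ for $i\in R$ and $x_jx_i$ for $i\in A$. These connect all variables, so $F$ is $\varepsilon$-far by Lemma A.1.

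There are finitely many $2$-partitionable functions, so almost every fixing of the coins of a one-sided tester accepts all of them. By averaging, some such fixing rejects the random double star with probability at least $2/3$. Let $Q$ be its query set, and $q=|Q|$.

Let $\pi(x_A)\in\{0,1\}^C$ collect the predictors of the coordinates of $C$ from $x_A$. Define
$$g(x)=\mathbf 1[x_C=b],\qquad\hat g(x)=\mathbf 1[\pi(x_A)=b],\qquad U=\{x\in Q:g(x)\ne\hat g(x)\}.$$
A point belongs to $U$ only if $\pi(x_A)\ne x_C$ and $b$ equals one of these two strings. Since $b$ is independent of $A$ and $C$, Lemma A.2 gives
$$\mathbb E|U|\le2^{1-t}\cdot t\cdot\frac{q\log_2q}{2a}.$$

Consider the matrix $(u_i)_{u\in U,\,i\in R}$ over $\mathbb Z_2$. A column outside the span of the other columns belongs to every column basis, so there are at most $|U|$ such columns. The matrix does not depend on $j$. Hence column $j$ is one of them with probability at most $\mathbb E|U|/|R|$.

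Otherwise, there is $Z\subseteq R$ with $j\in Z$ and $\sum_{i\in Z}u_i=0$ for all $u\in U$. Put
$$F'=g\sum_{i\in R\setminus Z}x_i+\Big(\hat g\sum_{i\in Z}x_i+x_j\sum_{i\in A}x_i\Big).$$
This function splits along $C\cup(R\setminus Z)$ and $A\cup Z$. Moreover, $F+F'=(g+\hat g)\sum_{i\in Z}x_i$ vanishes on $Q$. The tester accepts $F'$, and therefore accepts $F$.

It follows that
$$\frac23\le\frac{4t\,q\log_2q}{2^t\,an}.$$
Since $2^t\ge1/(16\varepsilon)$, we have $q\log q=\Omega\big(n^2/(\varepsilon\log(1/\varepsilon))\big)$, which proves the theorem. ∎

### A.4 Proof of Theorem 4.2

We use standard Fourier identities for influences and random restrictions (O'Donnell, 2014). Merging components in rounds follows Borůvka's scheme, as in Ahn et al. (2012).

**Lemma A.3.** *Let $i\in B$ and $|B|\le s$, and suppose that $\sum_{j\notin B}D(i,j)\le\kappa D(i,\bar B)$. With probability at least $D(i,\bar B)/(128\kappa)$, a probe of $i$ has $|\hat h_W(j)|\ge\theta$ for some $j\notin B$.*

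**Proof.** Put $p=1/(4\kappa)$. The set $W$ avoids $B$ with probability at least $1-ps\ge1/2$. Condition on this event. Then $h_W$ is a $p$-random restriction of the function
$$h(T)=\phi\big(F(x^{T_1\cup T\cup\{i\}})-F(x^{T_1\cup T})\big),\qquad T\subseteq\bar B,$$
where $T_1=T_0\cap B$. Let $v=\mathbb E\operatorname{Var}(h)$, and let $\mathcal I$ be the expected total influence of $h$.

The variance of a sign-valued function is twice the probability that two independent values differ. The map $\phi$ separates distinct values with probability $1/2$. For a uniform $V\subseteq\bar B$, subadditivity over $V$ and $\bar B\setminus V$ therefore gives
$$v=\mathbb E_VD(i,V)\ge\tfrac12D(i,\bar B),\qquad\mathcal I=\tfrac12\sum_{j\notin B}D(i,j)\le\kappa v .$$

We have $\mathcal I=\mathbb E\sum_V|V|\hat h(V)^2$. So the degrees between $1$ and $2\kappa$ carry expected Fourier weight at least $v/2$. Hence
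$$\mathbb E\sum_{j\in W}\hat h_W(j)^2=\mathbb E\sum_{V\ne\emptyset}|V|\,p(1-p)^{|V|-1}\hat h(V)^2\ge pv/4 .$$

The absolute value of a degree-one coefficient is at most the influence of its variable. Thus $\mathbb E\sum_{j\in W}|\hat h_W(j)|\le p\kappa v$. The coefficients of absolute value below $\theta$ contribute at most $\theta p\kappa v=pv/8$ to the last display.

The sum of the squared coefficients never exceeds $1$. A coefficient of absolute value at least $\theta$ therefore exists with conditional probability at least $pv/8\ge D(i,\bar B)/(64\kappa)$. ∎

By Hoeffding's inequality, the constant in Definition 4.1 can be chosen so that all estimates in the algorithm are within $\theta/3$, except with probability $1/10$.

Suppose that $F$ splits along a $k$-partition, and that $i,j$ lie in different parts. Their four-point expression is zero, and so is the coefficient of $j$ in any probe of $i$. If the estimates are accurate, no edge crosses the partition and the algorithm accepts.

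Now let $F$ be $\varepsilon$-far. At the start of a round, consider a component $B$ with $|B|\le s$ and $D(B)\ge\delta$. Put $\rho=\sum_{i\in B,\,j\notin B}D(i,j)$.

- If $\rho\ge s$, each random pair gives an edge leaving $B$ with probability at least $s/n^2$. All pairs fail with probability at most $e^{-2\lambda}$.
- If $\rho<s$, the variables that violate the hypothesis of Lemma A.3 contribute at most $\rho/\kappa<\delta/2$ to $\sum_{i\in B}D(i,\bar B)$. This sum is at least $D(B)\ge\delta$. The remaining variables thus contribute at least $\delta/2$. Except with probability $e^{-2\lambda}$, one of their probes has a coefficient of absolute value at least $\theta$ outside $B$.

Consequently, except with probability $1/10+\lambda ne^{-2\lambda}$, every such component acquires an outgoing edge in every round.

If fewer than $k$ components remain, the algorithm rejects. Otherwise, Lemma 2.3 shows that all but $n/s+k$ components are of this kind. The excess of the number of components over $n/s+k$ thus at least halves in each round. At most $n/s+k+1$ components remain after $\lambda$ rounds.

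By Theorem 3.2 and a union bound, the loops eliminate every union $S$ of components with $D(S)\ge\delta$, except with probability $e^{-3}$. The algorithm then rejects, by Lemma 2.3. The total error is below $1/3$.

No query depends on an answer. The number of queries is
$$\tilde O\big(n^2/s+n\kappa^3/\delta+n(n/s+k)/\delta\big)=\tilde O\big(n^{7/4}/\delta^4\big).\qquad∎$$

### A.5 Proof of Theorem 4.4

If $X,Y$ are jointly Gaussian standard variables with correlation $\cos\alpha$, where $0\le\alpha\le\pi$, their signs differ with probability $\alpha/\pi$. Since $\|X-Y\|_2=2\sin(\alpha/2)$, we have
$$\Pr[\operatorname{sign}X\ne\operatorname{sign}Y]\le\tfrac12\|X-Y\|_2. \tag{1}$$

**Lemma A.4.** *Fix $z_1,\dots,z_m\in\{0,1\}^n$. Let $\mu_K$ be the joint law of the values of a random threshold on $K$ at these points. For a uniform set $K$ of size $a$,*
$$\mathbb E\,d_{\mathrm{TV}}(\mu_K,\mu_{[n]})\le\frac{m^{3/2}}{2\sqrt a}.$$

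**Proof.** Let $y_l=((-1)^{z_{1,l}},\dots,(-1)^{z_{m,l}})^\top$. Define $\Gamma_K=|K|^{-1}\sum_{l\in K}y_ly_l^\top$ and $\Gamma=\Gamma_{[n]}$. Then $\mu_K$ is the law of the signs of a centered Gaussian vector with covariance $\Gamma_K$, whose diagonal entries are $1$.

Work on the span of the $y_l$, where $\Gamma$ is invertible, and put $M=\Gamma^{-1/2}\Gamma_K\Gamma^{-1/2}$. For a standard Gaussian $\xi$, the vectors $\Gamma^{1/2}\xi$ and $\Gamma^{1/2}M^{1/2}\xi$ have covariances $\Gamma$ and $\Gamma_K$. Since $(M^{1/2}-I)^2\preceq(M-I)^2$, their mean squared distance is at most
$$\Delta_K^2=\|(\Gamma_K-\Gamma)\Gamma^{-1/2}\|_F^2 .$$
By (1) and Cauchy–Schwarz, some sign differs with probability at most $\sqrt m\,\Delta_K/2$.

Sampling without replacement has no larger variance than sampling with replacement. Therefore
$$\mathbb E\Delta_K^2\le\frac1{an}\sum_{l=1}^n\|y_l\|^2\,y_l^\top\Gamma^{-1}y_l\le\frac{m^2}{a}.\qquad∎$$

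We now prove the theorem. Let $a=\lfloor n/3\rfloor$, and let $\partial_iF(x)$ be the sum modulo $2$ of the two values obtained by varying $x_i$.

**Step 1: negative instances are far.** Take distinct $l,l'$ in a hub $K_\sigma$, and condition on everything except $H_\sigma$. The density of $\partial_l\partial_{l'}F$ is an average of $2^{a-2}$ independent variables in $[0,1]$ of mean $1/2$. With probability $1-o(1)$, it is at least $1/3$ for all such pairs. If $F'$ splits along a cut that separates $l$ and $l'$, then $\partial_l\partial_{l'}F'=0$. So $F'$ is at distance at least $1/12$.

A cut that splits neither hub must separate some leaf $i$ from a hub $K$ with which it interacts, because leaf $j$ connects the hubs. For every fixing of the other variables, $\partial_iF$ is a balanced function of $x_K$. In contrast, $\partial_iF'$ does not depend on $x_K$. The distance is then at least $1/4$.

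It remains to show that any fixed set $Q$ of $q=\lfloor\gamma(n/\ln n)^{4/3}\rfloor$ queries gives answer distributions within total variation distance $1/10$, for a small absolute constant $\gamma>0$. This suffices, since a tester would distinguish them with advantage $1/3-o(1)$. Put $t=q/n$. For large $n$, we have $1\le t\le n$.

**Step 2: clustering the queries.** Let $r=\lceil20\ln n\rceil$ and $\eta=1/(100t)$. We use ball growing (Awerbuch, 1985). Choose a remaining query point, and grow a Hamming ball around it in increments of $r$. Stop when the next shell has at most $\eta$ times as many remaining points as the ball. Set the ball aside, discard the shell, and repeat.

Each radius is at most $2r(\ln q)/\eta$, and points in different balls are more than $r$ apart. The set $Q_0$ of discarded points has size at most $\eta q=n/100$.

Put $Q'=Q\setminus Q_0$, and join two of its points when their distance is at most $r$. Call the connected components *clusters*. Each lies in one ball, so its diameter is at most $\ell=O(t\ln^2n)$. Choose a representative of each cluster, and write $z(x)$ for the representative of the cluster of $x$.

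A cluster is *$i$-active* if $x_i$ is not constant on it. Let $m_i$ be the number of such clusters. Each edge of a spanning forest changes at most $r$ coordinates, so $\sum_im_i\le rq$. All these objects are independent of the hubs.

Two fixed points at distance greater than $r$ agree on a given hub with probability at most $(3/4)^r$. By a union bound, the following event $\mathcal E$ has probability $1-o(1)$: any two points of $Q'$ that agree on a hub lie in the same cluster.

**Step 3: the effect of moving a leaf.** Let $\mathcal N\subseteq\mathbb Z_2^Q$ be the space of restrictions of the functions $f_0(x_{K_0})+f_1(x_{K_1})$. For a leaf $i$, put
$$v_i=x_i(h_i^0+h_i^1)\big|_Q .$$
Only one of $h_i^0,h_i^1$ occurs in $F$. Given the partition, we may thus couple them in any way, independently across leaves, without changing the law of $F$. We use a maximal coupling of their values at the representatives of the $i$-active clusters.

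Let $\pi_i^\sigma$ be the predictor of $x_i$ from $x_{K_\sigma}$ for the set $Q'$, and let $U_i^\sigma\subseteq Q'$ be its error set. Call leaf $i$ *good* if:

- (a) $h_i^\sigma(u)=h_i^\sigma(z(u))$ for both $\sigma$ and all $u\in U_i^\sigma$;
- (b) $h_i^0$ and $h_i^1$ agree at the representative of every $i$-active cluster.

Assume $\mathcal E$, let $i$ be good, and put $\beta(x)=h_i^0(z(x))$. On $Q'$, the function $\beta$ is determined by $x_{K_0}$, and also by $x_{K_1}$. Prediction errors occur only in $i$-active clusters. Conditions (a) and (b) therefore give $(x_i+\pi_i^\sigma)(h_i^\sigma+\beta)=0$ on $Q'$. Summing over $\sigma$ yields
$$v_i=\pi_i^0(h_i^0+\beta)+\pi_i^1(h_i^1+\beta)\quad\text{on }Q' .$$
Each term is a function of one hub. So, modulo $\mathcal N$, the vector $v_i$ is supported on $Q_0$.

Let $\rho$ be the rank of $(v_i)_{i\in R}$ modulo $\mathcal N$. On $\mathcal E$, it is at most $|Q_0|$ plus the number of leaves that are not good.

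**Step 4: most leaves are good.** By (1), a random threshold on a hub separates two points at distance at most $\ell$ with probability at most $\sqrt{\ell/a}$. The sets $U_i^\sigma$ do not depend on the weights. By Lemma A.2, the expected number of leaves violating (a) is at most
$$n\cdot\frac{q\log_2q}{a}\sqrt{\frac\ell a}=n\cdot O\Big(\frac{t^{3/2}\ln^2n}{\sqrt n}\Big)=O(\gamma^{3/2}n).$$

At most $n/100$ variables have $m_i>100rt$. Apply Lemma A.4 to both hubs for each of the other variables, and sum. The expected number of these that are leaves violating (b) is at most $n(100rt)^{3/2}/\sqrt a=o(n)$.

For small $\gamma$ and large $n$, we conclude that $\mathbb E\rho\le n/30$.

**Step 5: conclusion.** At most $\rho$ leaves $j$ have $v_j$ outside
$$\mathcal N_j=\mathcal N+\operatorname{span}\{v_i:i\in R\setminus\{j\}\}.$$
The leaf $j$ is uniform in $R$ given the vectors, and $|R|\ge n/3$. So $v_j\in\mathcal N_j$ with probability at least $9/10$.

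Condition on the partition, the thresholds and $j$. Over the choice of $H_0,H_1$ and $(\sigma_i)_{i\ne j}$, the answers are uniform on a coset of $\mathcal N_j$. The positive and negative cosets differ by $v_j$, so they coincide when $v_j\in\mathcal N_j$. The total variation distance is at most $1/10$. ∎

### A.6 Proof of Theorem 5.2

The next lemma uses stability under small random changes, which is related to persistence in monotonicity testing (Khot et al., 2018). Searching for sensitive edges around a fixed point also appears in Chen, Waingarten and Xie (2017).

**Lemma A.5.** *Let $\mathcal I=\sum_{B\in J}D(B)$. A trial on $J$ records at least $\mathcal I/(16\lambda)$ distinct blocks in expectation.*

**Proof.** Let $u_p(\omega)$ be the probability that $e$ is not constant along the path of an attempt from $\omega$ at density $p$. Swaps preserve the uniform distribution, so $\mathbb E_\omega u_p(\omega)\le p\mathcal I$. Also, $u_{2^{-\lambda}}(\omega)\le2^{-\lambda}n\le1/8$.

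Let $p(\omega)$ be the largest allowed density such that $u_p(\omega)\le1/8$ for all allowed $p\le p(\omega)$. If $p(\omega)=p<1/2$, then $u_{2p}(\omega)>1/8$. Markov's inequality gives
$$\Pr[p(\omega)=p]\le16p\,\mathcal I\qquad(p<1/2). \tag{2}$$

Say that $\omega$ *owns* $B\in J$ if $e(\omega)\ne e(\omega^B)$ and $p(\omega)\le p(\omega^B)$. Let $m(\omega)$ count the blocks it owns. Whenever the two values differ, at least one of $\omega,\omega^B$ owns $B$. Hence $\mathbb E\,m\ge\mathcal I/2$.

Call $\omega$ *productive* if $m(\omega)p(\omega)\ge1/(64\lambda)$. A pair that is not productive has $m(\omega)=0$ or $p(\omega)<1/2$. By (2), these pairs contribute at most
$$\sum_{p<1/2}\frac{16p\,\mathcal I}{64\lambda p}\le\frac{\mathcal I}4$$
to $\mathbb E\,m$. Productive pairs thus contribute at least $\mathcal I/4$.

Fix a productive $\omega$, and suppose that the trial draws $p=p(\omega)$. This has probability $1/\lambda$. For an owned block $B$, consider the two paths that swap $T\setminus\{B\}$, starting from $\omega$ and from $\omega^B$.

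The set $T\setminus\{B\}$ has the law of $T$ conditioned on $B\notin T$. So $e$ is nonconstant on each path with probability at most $(1/8)/(1-p)\le1/4$. With probability at least $p/2$, we therefore have $B\in T$ and $e$ constant on both paths. In that case, $e$ changes only at $B$ along the actual path, and the attempt records $B$.

These events are disjoint for different blocks. While fewer than $m(\omega)/2$ blocks are recorded, each attempt records a new one with probability at least $m(\omega)p/4\ge1/(256\lambda)$. The probability of stopping during this period is at most $ne^{-\lambda}\le1/2$.

The expected number of recorded blocks is thus at least $\frac1\lambda\cdot\frac12\cdot\frac12\cdot\frac{\mathcal I}4$. ∎

Suppose that $F$ splits along a $k$-partition. By induction, every block lies inside one part. Indeed, the difference $d(T)$ in Algorithm 3 depends only on the variables of the part containing $B$, so $B'$ lies in that part. At least $k$ blocks always remain, and the algorithm accepts.

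Now let $F$ be $\varepsilon$-far, and consider a phase that starts with at least $k$ blocks. By Lemmas 2.3 and A.5, each trial multiplies the expectation of $|J|\cdot\mathbf 1[|J|\ge k-1]$ by at most $1-\delta/(16\lambda)$. Except with probability $ne^{-2\lambda}$, at most $k-2$ blocks are unrecorded at the end of the phase.

Each recorded block merges with another block. So the excess of the number of blocks over $k-2$ at least halves. The algorithm rejects within $\lambda$ phases, except with probability $\lambda ne^{-2\lambda}<1/3$.

A trial that records $g$ blocks makes at most $256\lambda^2(g+1)$ attempts, each with $O(\lambda)$ queries. Finding a partner for a recorded block also takes $O(\lambda)$ queries. Each phase reduces the number of blocks by at least half the number recorded, so at most $2n$ blocks are recorded overall. There are $O(\lambda^3/\delta)$ trials. The total is $O(n\lambda^3+\lambda^6/\delta)$ queries. ∎

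### A.7 Proof of Theorem 5.3

Consider a deterministic algorithm with $q$ distinct queries. We bound its advantage on two pairs of distributions. The same bounds then hold for randomized algorithms by averaging.

First compare a uniformly random Boolean function with a random function that ignores a uniform variable $j$. The latter is $2$-partitionable. The former is $1/12$-far with probability $1-o(1)$, as in Step 1 of Section A.5.

The two executions can be coupled until two queries differ exactly in coordinate $j$. A set of $q$ points contains hypercube edges in at most $q-1$ directions, because choosing one edge per direction creates no cycle. The advantage is thus at most $q/n$, and a tester needs $q=\Omega(n)$.

Next, fix a set $C$ of size $t=\lfloor\log_2(1/\varepsilon)\rfloor-3$. Compare the zero function with $\mathbf 1[x_C=b]\sum_{i\notin C}x_i$ for a uniform $b$. The latter is $\varepsilon$-far by Lemma A.1. The executions agree unless some query has $x_C=b$, so the advantage is at most $q2^{-t}$. A tester therefore needs $q=\Omega(1/\varepsilon)$. ∎
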